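# Hidden Smoothness of Monotone Games and Concave-Convex Equilibrium Problems with Piecewise Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Fast methods for equilibrium problems rest on a Lipschitz-type condition on the coupling between the two arguments of the bifunction. We prove that this condition holds automatically if the bifunction is piecewise smooth, with bounded mixed second derivatives, and is either concave-convex or the Nikaido-Isoda bifunction of a monotone game. The constant is that of the smooth pieces, whatever their number and the size of the kinks. On a compact feasible set, an ε-solution is then obtained from O(1/ε) convex subproblems, up to a logarithmic factor for games, with no dependence on the dimension. Gap function descent converges linearly under strong concavity or strong generalized ∇-monotonicity. For concave-convex bifunctions with no piecewise structure, the mixed second derivative is shown to be locally square integrable. Counterexamples delimit the results.

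**Keywords** nonsmooth equilibrium problem · monotone game · Lipschitz-type condition · gap functions · descent methods

**Mathematics Subject Classification** 90C33 · 47H05 · 49J52 · 91A10

## 1 Introduction

The equilibrium problem of [1,2] is a common format for optimization, variational inequalities, saddle points and Nash equilibria. Most of its solution methods freeze the first argument of the bifunction and solve a convex subproblem in the second one (see the survey [3]). Gap function descent [4] and extragradient methods [5,6] are of this kind, and their cost is measured by the number of subproblems.

This number is small if the two arguments interact in a Lipschitz way. The requirement goes back to Antipin [7] and Mastroeni [8], and it is known as the Lipschitz-type condition. It holds for smooth data. With nonsmooth data it is usually assumed outright, or avoided by asking for additively separable nonsmooth terms [9] or for smoothness in one of the variables [10].

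Bigi, Pappalardo and Passacantando [11] proved that gap function descent converges without any separability, under generalized monotonicity conditions. Their analysis gives no rate. To our knowledge, the dimension-free guarantees for nonseparable nonsmooth data are no better than those of subgradient methods: order $1/\varepsilon^2$ in the monotone case and $1/\varepsilon$ in the strongly monotone one (see [12]). It is therefore natural to ask whether nonseparable kinks really make equilibria harder to compute.

We show that they do not, for piecewise smooth data in two large classes. The first consists of concave-convex bifunctions, which include saddle point problems and the test problems of [11]. The second consists of monotone games with any number of players, and it includes every Nash game that meets either monotonicity condition of [11]. In both classes, monotonicity prevents a kink in one variable from moving with the other. As a result, the Lipschitz-type condition holds with the constant of the smooth pieces, and the rates of smooth problems are recovered, up to a logarithm for merely monotone games. In the extreme case of piecewise affine costs, every player of a monotone game has a dominant strategy.

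The closest structural results we know are the splitting of the directional derivative of a saddle function at a single point [13, Theorem 35.6] and the study of monotone maps by Alberti and Ambrosio [14]. From [14] we borrow the idea of bounding Jacobian minors by an area, and we also use Minty's parametrization [15]. Once regularity is available, our analysis of the extragradient method is the standard one [6,16]. The role of the coupling constant in the complexity of distributed saddle point problems has recently been studied in [17].

Section 2 introduces the two classes and the coupling modulus. Section 3 proves the regularity theorems, and Section 4 derives the rates of convergence. Section 5 shows what fails when the assumptions are dropped.

## 2 Equilibria, Games and Coupling

Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior and diameter $D$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be locally Lipschitz continuous, with $f(x,\cdot)$ convex and $f(x,x)=0$ for any $x\in C$. We consider the problem

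$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall\,y\in C. \tag{EP}$$

For $\alpha>0$, a *subproblem* is the computation of

$$p_\alpha(x,w):=\arg\min\{f(x,y)+\tfrac\alpha2\|y-w\|^2 : y\in C\}.$$

The point $p=p_\alpha(x,w)$ is characterized by

$$f(x,z)-f(x,p)\ge\alpha\langle w-p,z-p\rangle\qquad\forall\,z\in C. \tag{1}$$

We set $y_\alpha(x):=p_\alpha(x,x)$. For any $\alpha\ge0$ the gap function

$$\varphi_\alpha(x):=\max\{-f(x,y)-\tfrac\alpha2\|y-x\|^2 : y\in C\}$$

is continuous and nonnegative on $C$, and it vanishes exactly at the solutions [4]. We call $x\in C$ an *ε-solution* if $\varphi_0(x)\le\varepsilon$. For $\alpha>0$, choosing $z=w=x$ in (1) gives

$$\tfrac\alpha2\|y_\alpha(x)-x\|^2\le\varphi_\alpha(x). \tag{2}$$

The two classes of problems are described by the following alternative assumptions.

**Assumption (M1)** The function $f(\cdot,y)$ is concave on $C$ for any $y\in C$.

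We say that (EP) is a *game* if $C=C_1\times\dots\times C_\nu$ and $f$ is the Nikaido-Isoda bifunction [18]

$$f(x,y)=\sum_{i=1}^\nu\,[\theta_i(y_i,x_{-i})-\theta_i(x)],$$

where each cost $\theta_i$ is locally Lipschitz continuous and convex in the block $x_i$. The solutions are the Nash equilibria, and a subproblem is one round of regularized best responses. We write $G(x):=\partial_{x_1}\theta_1(x)\times\dots\times\partial_{x_\nu}\theta_\nu(x)$, which is the subdifferential of $f(x,\cdot)$ at $x$.

**Assumption (M2)** (EP) is a game and $G$ is monotone on $C$, that is, $\langle\xi-\xi',x-x'\rangle\ge0$ for all $x,x'\in C$, $\xi\in G(x)$ and $\xi'\in G(x')$.

Let $f^\circ_x$ denote Clarke's directional derivative in the first argument and $f'_y$ the ordinary one in the second. For $\mu\ge0$, consider the condition

$$f^\circ_x((x,y);x-y)+f'_y((x,y);x-y)\le-\mu\|x-y\|^2\qquad\forall\,x,y\in C. \tag{3}$$

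If $\mu>0$, we call it *strong generalized ∇-monotonicity*. The case $\mu=0$ follows from the strict generalized ∇-monotonicity of [11]. It also follows from the other condition of [11], namely $f^\circ_x((x,y);x-y)\le f(x,y)$, since convexity gives $f'_y((x,y);x-y)\le -f(x,y)$.

**Proposition 2.1** *Any game that satisfies (3) with $\mu=0$ satisfies (M2).*

*Proof* Let $x\in C$, $z\in\operatorname{int}C$ and $d=z-x$, and take $\epsilon>0$ with $z+\epsilon d\in C$. The function $g(t)=f(x+td,x+(t+\epsilon)d)$ is Lipschitz on $[0,1]$. Suppose it is differentiable at $t\in\,]0,1[$, and let $(\bar x,\bar y)$ be the corresponding argument of $f$. For small $0<\tau<\delta$, convexity gives

$$\frac{g(t-\tau)-g(t)}{\tau}\le\frac{f(\bar x-\tau d,\bar y)-f(\bar x,\bar y)}{\tau}+\frac{f(\bar x-\tau d,\bar y-\delta d)-f(\bar x-\tau d,\bar y)}{\delta}.$$

Letting $\tau\downarrow0$ and then $\delta\downarrow0$, condition (3) yields $g'(t)\ge0$. Hence $f(x,x+\epsilon d)\le f(z,z+\epsilon d)$.

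By Rademacher's theorem, $G(z)$ is a singleton $\{\zeta\}$ for almost every $z$. For such a point, dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\langle\xi,z-x\rangle\le\langle\zeta,z-x\rangle$ for any $\xi\in G(x)$. Adding the same inequality for $x'\in C$ and $\xi'\in G(x')$, we get

$$\langle\xi,z-x\rangle+\langle\xi',z-x'\rangle\le\langle\zeta,2z-x-x'\rangle .$$

Let $z$ tend to $(x+x')/2$ through such points. Since $\zeta$ stays bounded, monotonicity follows. □

**Definition 2.1** The *coupling modulus* $\kappa(f)\in[0,+\infty]$ is the smallest $K$ such that

$$|f(x',y')-f(x',y)-f(x,y')+f(x,y)|\le K\,\|x'-x\|\,\|y'-y\|\qquad\forall\,x,x',y,y'\in C. \tag{4}$$

Terms that depend on one argument only do not affect $\kappa(f)$.

**Proposition 2.2** *If $\kappa(f)\le K$, then all $x,x',y,z\in C$ and $w,w'\in\mathbb R^n$ satisfy*

$$f(x,y)+f(y,z)\ge f(x,z)-K\|x-y\|\,\|y-z\|, \tag{5}$$

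$$\|p_\alpha(x,w)-p_\alpha(x',w')\|\le\|w-w'\|+(K/\alpha)\|x-x'\|. \tag{6}$$

*Proof* Inequality (5) follows from (4) for the pairs $(x,y)$ and $(y,z)$. Let $p$ and $p'$ be the two minimizers in (6). Write (1) for each of them, with the other one as $z$. The sum of the two inequalities and (4) give

$$\alpha\|p-p'\|^2+\alpha\langle w-w',p'-p\rangle\le K\|x-x'\|\,\|p-p'\|,$$

which implies (6). □

In particular, (5) gives the Lipschitz-type condition of [8] with both constants equal to $K/2$.

## 3 Kinks and Regularity

**Definition 3.1** The bifunction $f$ is *piecewise smooth with constant $K$* if one of the following conditions holds:

(P1) There are finitely many continuously differentiable bifunctions $f_1,\dots,f_m$ such that $f(x,y)\in\{f_1(x,y),\dots,f_m(x,y)\}$ and $\|\nabla_yf_j(x,y)-\nabla_yf_j(x',y)\|\le K\|x-x'\|$ for all $x,x',y\in C$ and all $j$.

(P2) There is a closed set $\Sigma\subset\mathbb R^{2n}$, covered by countably many $C^1$ hypersurfaces, such that $f$ is twice continuously differentiable with $\|\nabla^2_{xy}f\|\le K$ on $\operatorname{int}(C\times C)\setminus\Sigma$.

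The pieces need no convexity or monotonicity. Condition (P1) holds, for some $K$, whenever $f$ is built from $C^2$ functions by finitely many sums, products, compositions, maxima and minima. Condition (P2) holds for any semialgebraic bifunction whose mixed Hessian is bounded on the set where $f$ is $C^2$.

Piecewise smoothness alone says nothing about $\kappa(f)$. For instance, $f(x,y)=|y-x|$ on an interval has $K=0$ and $\kappa(f)=+\infty$, because its kink in $y$ moves with $x$. To formalize this, given $x,x',y,y'\in C$ we set

$$u=x'-x,\qquad v=y'-y,\qquad F(s,t)=f(x+tu,\,y+sv). \tag{7}$$

**Definition 3.2** The bifunction $f$ has *fixed kinks* if, for any choice of the four points and for almost every $s\in\,]0,1[$, the derivative $\partial_sF(s,t)$ exists for *every* $t\in\,]0,1[$.

Convexity alone gives the derivative only for almost every $t$. The next lemma is what fills the gap.

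**Lemma 3.1** *Let $A$ and $B$ assign a nonempty real interval to each point of $]0,1[^2$. Suppose that*

$$(a-a')(s-s')+(b-b')(t-t')\ge0 \tag{8}$$

*whenever $(a,b)\in A(s,t)\times B(s,t)$ and $(a',b')\in A(s',t')\times B(s',t')$. Then the set of those $s$ such that $A(s,t)$ is not a singleton for some $t$ has Hausdorff dimension at most $1/2$. In particular, it has measure zero.*

*Proof* Choose any $b(s,t)\in B(s,t)$ and set $\tau(s,t)=t+b(s,t)$. It is enough to consider the projections on the $s$ axis of the countably many sets

$$E=\{(s,t) : [p,q]\subseteq A(s,t),\ |\tau(s,t)|\le M\},$$

with $p<q$ rational and $M\in\mathbb N$. Take two points of $E$ with $s\ge s'$. Inequality (8) with $a=p$ and $a'=q$ gives

$$(q-p)\,|s-s'|\le(b-b')(t-t')\le\tfrac14(\tau-\tau')^2 .$$

Divide $[-M,M]$ into $N$ equal intervals, and group the points of $E$ according to the value of $\tau$. The projection of $E$ is then covered by $N$ sets of diameter at most $M^2/[(q-p)N^2]$. Since $N$ is arbitrary, its Hausdorff measure of dimension $1/2$ is finite. □

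**Theorem 3.1** *If (M1) or (M2) holds, then $f$ has fixed kinks.*

*Proof* Under (M1), $F$ is convex in $s$ and concave in $t$. Let $A$ be the subdifferential of $F$ in $s$, and $B$ that of $-F$ in $t$. The sum of the four inequalities

$$F(s',t)-F(s,t)\ge a(s'-s),\qquad F(s,t)-F(s,t')\ge b(t'-t),$$

$$F(s,t')-F(s',t')\ge a'(s-s'),\qquad F(s',t')-F(s',t)\ge b'(t-t')$$

is (8), so Lemma 3.1 applies.

Under (M2), fix a player $i$ and consider the point $z(s,t)=(y_i+sv_i,\,x_{-i}+tu_{-i})\in C$. Define

$$A(s,t)=\{\langle\xi_i,v_i\rangle : \xi\in G(z(s,t))\},\qquad B(s,t)=\{\langle\xi_{-i},u_{-i}\rangle : \xi\in G(z(s,t))\}.$$

The values of $G$ are Cartesian products, so each pair in $A(s,t)\times B(s,t)$ comes from a single $\xi$. Thus (8) follows from the monotonicity of $G$. Moreover, $A(s,t)$ is the subdifferential of $s\mapsto\theta_i(z(s,t))$. By Lemma 3.1, for almost every $s$ this function is differentiable at $s$ for every $t$. Finally, $F$ is the sum of these $\nu$ functions and of a function of $t$ alone. □

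We can now prove the main result.

**Theorem 3.2** *Let $f$ be piecewise smooth with constant $K$. The following statements are equivalent:*

*a) $f$ has fixed kinks;*

*b) $\kappa(f)\le K$;*

*c) $\kappa(f)<+\infty$.*

*In particular, $\kappa(f)\le K$ whenever (M1) or (M2) holds.*

*Proof* a) ⇒ b). Use the notation (7) and set $c=K\|u\|\|v\|$. For almost every $s$ the function $g(t)=\partial_sF(s,t)$ is defined on the whole of $]0,1[$. Convexity gives

$$g(t)=\inf_{h>0}\frac{F(s+h,t)-F(s,t)}{h}=\sup_{h>0}\frac{F(s,t)-F(s-h,t)}{h}.$$

Hence $g$ is both upper and lower semicontinuous, that is, continuous. It is enough to show that $g$ is Lipschitz with constant $c$ for almost every $s$. Indeed, integration in $s$ then gives

$$|F(1,t')-F(0,t')-F(1,t)+F(0,t)|\le c\,|t'-t|,$$

and (4) follows as $t\downarrow0$ and $t'\uparrow1$.

Suppose (P1) holds, and define $F_j$ from $f_j$ as in (7). Given $t$, there are an index $j$ and points $s_k\to s$, $s_k\ne s$, such that $F(s_k,t)=F_j(s_k,t)$. Therefore $g(t)=g_j(t):=\partial_sF_j(s,t)$. So $g$ is a continuous selection of the functions $g_j$, which are Lipschitz with constant $c$. Such a selection keeps the constant (see also [19]). To see this, split $[t,t']$ into disjoint Borel sets $E_j$ on which $g=g_j$. The intermediate value theorem yields

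$$|g(t')-g(t)|\le\operatorname{meas}g([t,t'])\le\sum_j\operatorname{meas}g_j(E_j)\le c\,|t'-t| .$$

Suppose (P2) holds, and fix $u,v\ne0$. Apply Sard's theorem to the projection of each hypersurface along $(u,0)$, which is a $C^1$ map between manifolds of the same dimension. It shows that almost every line with direction $(u,0)$ meets $\Sigma$ in a countable set. By Fubini's theorem, for almost every $(x,y)$ this is true of the line through $(x,y+sv)$ for almost every $s$.

Take such a pair with $x,x+u,y,y+v\in\operatorname{int}C$. For almost every $s$, the continuous function $g$ satisfies $|g'|\le c$ outside a countable set, so it is Lipschitz with constant $c$. Thus (4) holds on a dense set of quadruples, and by continuity it holds for all of them.

b) ⇒ c) is obvious.

c) ⇒ a). By (4), the difference between the right and left derivatives of $F(\cdot,t)$ at $s$ is Lipschitz in $t$. If it is positive for some $t$, then it is positive for some rational $t$. A convex function of one variable has countably many kinks, so only countably many $s$ are exceptional.

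The last statement follows from Theorem 3.1. □

**Corollary 3.1** *Suppose (M1) or (M2) holds, and $f$ satisfies (P1) with affine pieces. Then $f(x,y)=g(y)-g(x)$ on $C\times C$ for a convex function $g$. In particular, each player of a monotone game with piecewise affine costs has a dominant strategy.*

*Proof* Theorem 3.2 gives $\kappa(f)=0$, so we can take $g=f(x^0,\cdot)$ for any $x^0\in C$. In a game, choosing $y=(y_i,x_{-i})$ shows that $\theta_i(y_i,x_{-i})-\theta_i(x_i,x_{-i})$ does not depend on $x_{-i}$. □

**Remark 3.1** Adding $\lambda\|x_i\|^2/2$ to each cost changes neither $K$ nor $\kappa(f)$. Hence Theorem 3.2 applies as soon as $G+\lambda I$ is monotone for some $\lambda\geq 0$. Conversely, (4) gives

$$\langle\xi-\xi',x'-x\rangle\le f(x,x')+f(x',x)\le\kappa(f)\|x-x'\|^2 .$$

So a piecewise smooth game has a finite coupling modulus if and only if $G+\lambda I$ is monotone for some $\lambda$. Likewise, in (M1) it is enough that $f(\cdot,y)-\lambda\|\cdot\|^2$ be concave.

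Part of this regularity survives with no piecewise structure at all.

**Theorem 3.3** *The following statements hold, with derivatives in the sense of distributions.*

*a) Under (M1), $\nabla^2_{xy}f$ is a locally square integrable function on $\operatorname{int}(C\times C)$, and $\kappa(f)=\operatorname{ess\,sup}\|\nabla^2_{xy}f\|$.*

*b) Under (M2), $\nabla^2_{x_ix_j}(\theta_i-\theta_j)$ is a locally square integrable function on $\operatorname{int}C$ for any $i\ne j$.*

*Proof* Let $H$ be a smooth monotone map on a box, with components bounded by $L$ in absolute value. Fix two coordinates $k\ne l$ and freeze the others. For $\epsilon>0$, the planar map $(H_k,H_l)+\epsilon I$ is strictly monotone, hence injective. Its Jacobian determinant is the determinant of the symmetric part of the Jacobian, which is positive, plus $(\partial_lH_k-\partial_kH_l)^2/4$. The integral of this determinant is the area of the image. Letting $\epsilon\downarrow0$, we get

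$$\iint(\partial_lH_k-\partial_kH_l)^2\le16L^2 . \tag{9}$$

Now take $H=(-\nabla_xf,\nabla_yf)$ under (M1), and $H=(\nabla_{x_i}\theta_i)_i$ under (M2). These maps are defined almost everywhere, bounded and monotone. Their mollifications are monotone, with the same bound, on any compact box in the interior of the domain. Integrating (9) over the frozen coordinates and using weak compactness in $L^2$ shows that $\partial_lH_k-\partial_kH_l$ is locally square integrable. For the appropriate pairs of coordinates, these are the entries of $-2\nabla^2_{xy}f$ and of $\nabla^2_{x_ix_j}(\theta_i-\theta_j)$.

The formula for $\kappa(f)$ holds for smooth functions on a product of open convex sets. Mollification increases neither side, and bounds on either side pass to the limit. Hence the formula holds for $f$. □

Under (M1), therefore, the set $\Sigma$ in (P2) may be any closed set of measure zero. Statement b) says that the singular part of the interaction between two players always has the symmetry of a potential game [20].

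**Remark 3.2** The exponent 2 is optimal. Let $1<p<2$ and $r=(s^2+t^2)^{1/2}$. The second derivatives of $st\,r^{p-2}$ are $O(r^{p-2})$. Hence $st\,r^{p-2}+M(|s|^p-|t|^p)$ is convex in $s$ and concave in $t$ for large $M$, and it defines a zero-sum game satisfying (M1) and (M2). Its mixed derivative is nonzero and homogeneous of degree $p-2$. So it is not locally in $L^q$ for $q\ge2/(2-p)$, and this threshold tends to 2 as $p\downarrow1$.

## 4 Algorithms

In this section $f$ is piecewise smooth with constant $K$ and satisfies (M1) or (M2). By Theorem 3.2, inequalities (4)–(6) hold. None of the bounds below involves the dimension, the number of pieces or the Lipschitz constant of $f$.

The first method is Algorithm 1 of [11], with the Euclidean regularization.

**Algorithm 1**

0. Fix $\alpha>0$, $\beta,\gamma\in\,]0,1[$ and $x^0\in C$. Set $k=0$.
1. Set $d^k=y_\alpha(x^k)-x^k$. Stop if $d^k=0$.
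2. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $\varphi_\alpha(x^k+td^k)\le(1-\beta t^2)\,\varphi_\alpha(x^k)$.
3. Set $x^{k+1}=x^k+t_kd^k$, increase $k$ and return to Step 1.

**Theorem 4.1** *Suppose that, for some $\mu>0$, either (3) holds or $f(\cdot,y)+\mu\|\cdot\|^2$ is concave on $C$ for any $y\in C$. Set*

$$\rho=\frac{\mu}{\mu+\alpha+3K+K^2/\alpha}.$$

*Then each line search of Algorithm 1 solves at most $1+\lceil\log\rho/\log\gamma\rceil$ subproblems, and*

$$\varphi_\alpha(x^{k+1})\le(1-\beta\gamma^2\rho^2)\,\varphi_\alpha(x^k).$$

*The algorithm either stops at a solution or converges R-linearly to one.*

*Proof* Let $x\in C$, $y=y_\alpha(x)$ and $d=y-x$. For $t\in[0,1]$ set $x_t=x+td$ and $\psi(t)=-f(x_t,y)$. Given $z\in C$, write $w=z-y$. Inequalities (4) and (1) give

$$f(x_t,z)-f(x_t,y)\ge-\alpha\langle d,w\rangle-Kt\|d\|\|w\| .$$

Since $z-x_t=w+(1-t)d$, we obtain

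$$-f(x_t,z)-\tfrac\alpha2\|z-x_t\|^2\le\psi(t)-\tfrac\alpha2(1-t)^2\|d\|^2+t(\alpha+K)\|d\|\|w\|-\tfrac\alpha2\|w\|^2 .$$

Maximizing over $\|w\|$ and using $\varphi_\alpha(x)=\psi(0)-\frac\alpha2\|d\|^2$ yields

$$\varphi_\alpha(x_t)-\varphi_\alpha(x)\le\psi(t)-\psi(0)+\Big[\alpha t+\Big(K+\frac{K^2}{2\alpha}\Big)t^2\Big]\|d\|^2 . \tag{10}$$

We bound $\psi(t)-\psi(0)$ in two ways. First, (5) for the points $x,x_t,y$ and the convexity of $f(x,\cdot)$ give

$$\psi(t)-\psi(0)\le f(x,x_t)+Kt(1-t)\|d\|^2\le-t\psi(0)+Kt(1-t)\|d\|^2 .$$

With $\Lambda=(\alpha+K)^2/\alpha$, inequality (10) then implies

$$\varphi_\alpha(x_t)-\varphi_\alpha(x)\le-t\,\varphi_\alpha(x)+\tfrac12\Lambda t\|d\|^2 . \tag{11}$$

Second, almost every $t\in\,]0,1[$ satisfies

$$\psi'(t)\le-f'_y((x_t,y);-d)-\mu(1-t)\|d\|^2 . \tag{12}$$

Under (3), this follows from $\psi'(t)\le f^\circ_x((x_t,y);-d)$. Under strong concavity, it follows from the two inequalities

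$$0=\psi(1)\ge\psi(t)+(1-t)\psi'(t)+\mu(1-t)^2\|d\|^2,\qquad (1-t)f'_y((x_t,y);-d)\le\psi(t).$$

Moreover, (4) and (1) give

$$f'_y((x_t,y);-d)\ge f'_y((x,y);-d)-Kt\|d\|^2\ge(\alpha-Kt)\|d\|^2 .$$

Integrating (12) and substituting in (10), for $t\le\rho$ we get

$$\varphi_\alpha(x_t)-\varphi_\alpha(x)\le\Big[-\mu t+\tfrac12\big(\mu+3K+K^2/\alpha\big)t^2\Big]\|d\|^2\le-\tfrac12\mu t\|d\|^2 . \tag{13}$$

Multiply (11) by $\mu$ and (13) by $\Lambda$, and add. The terms in $\|d\|^2$ cancel. Since $\rho\le\mu/(\mu+\Lambda)$, any $t\le\rho$ satisfies

$$\varphi_\alpha(x_t)\le(1-\rho t)\,\varphi_\alpha(x)\le(1-\beta t^2)\,\varphi_\alpha(x).$$

Thus every trial step not exceeding $\rho$ is accepted, and $t_k\ge\gamma\rho$. This proves both bounds. By (2), $\|x^{k+1}-x^k\|$ is bounded by a geometric sequence, so the iterates converge R-linearly to a zero of $\varphi_\alpha$. □

The theorem covers the test problems of [11], which are piecewise quadratic and strongly concave. For a game, Proposition 2.1 shows that (3) already includes (M2).

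Without strong concavity, we can use the extragradient method [5,6] with a constant parameter.

**Algorithm 2**

0. Fix $\alpha>0$ with $\alpha\ge K$, an integer $N\ge1$ and $x^0\in C$.
1. For $k=0,\dots,N-1$, compute $y^k=p_\alpha(x^k,x^k)$ and $x^{k+1}=p_\alpha(y^k,x^k)$.
2. Return $\bar y=(y^0+\dots+y^{N-1})/N$.

**Theorem 4.2** *Under (M1), Algorithm 2 returns a point with $\varphi_0(\bar y)\le\alpha D^2/(2N)$.*

*Proof* Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$. For any $z\in C$, inequalities (1) and (5) give

$$\begin{aligned} f(y,z)&\ge f(y,x^+)+\alpha\langle x-x^+,z-x^+\rangle\\ &\ge\alpha\langle x-y,x^+-y\rangle-K\|x-y\|\|y-x^+\|+\alpha\langle x-x^+,z-x^+\rangle\\ &\ge\tfrac\alpha2\big(\|z-x^+\|^2-\|z-x\|^2\big),\end{aligned}$$

where the last step uses $\alpha\ge K$. Summing over $k$ and using concavity yields $f(\bar y,z)\ge-\alpha D^2/(2N)$. □

For deterministic methods in high dimension, the order $KD^2/N$ cannot be improved even for bilinear problems [21].

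A monotone game need not satisfy (M1). However, (6) shows that its resolvent is the fixed point of a contraction. This can be combined with Halpern's iteration, in the spirit of [22].

**Algorithm 3**

0. Fix $\alpha>0$ with $\alpha\ge2K$, an integer $N\ge1$ and $w^0\in C$. Set $m=\lceil\log_2(2N^2)\rceil$.
1. For $k=0,\dots,N-1$, obtain $z^k$ by applying the map $p_\alpha(\cdot,w^k)$ to the point $w^k$ a total of $m$ times. Then set $w^{k+1}=(w^0+(k+1)z^k)/(k+2)$.
2. Return $z^{N-1}$.

**Theorem 4.3** *Under (M2), the following statements hold.*

*a) Algorithm 3 solves $N\lceil\log_2(2N^2)\rceil$ subproblems and returns a point with $\varphi_0(z^{N-1})\le3\alpha D^2/N$.*

*b) Suppose $G$ is strongly monotone on $C$ with modulus $\mu>0$, and let $x^*$ be the equilibrium. If $\alpha>0$ and $\alpha\ge K^2/\mu$, then*

$$\|y_\alpha(x)-x^*\|^2\le\frac{\alpha}{\alpha+\mu}\,\|x-x^*\|^2\qquad\forall\,x\in C.$$

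*Proof* a) By (6), $p_\alpha(\cdot,w)$ is a contraction of $C$ with factor $1/2$. Its fixed point $J(w)$ satisfies $\alpha(w-J(w))\in(G+N_C)(J(w))$, where $N_C$ is the normal cone. Monotonicity implies that $J$ is nonexpansive, and $J$ has a fixed point in $C$ by Brouwer's theorem. By Lieder's theorem [23], the exact sequence

$$\bar w^0=w^0,\qquad \bar w^{k+1}=\frac{w^0+(k+1)J(\bar w^k)}{k+2}$$

satisfies $\|\bar w^k-J(\bar w^k)\|\le2D/(k+1)$.

Set $\eta=2^{-m}D$. Since $\|z^k-J(w^k)\|\le\eta$, induction gives $\|w^k-\bar w^k\|\le k\eta$. Hence $w=w^{N-1}$ and $z=z^{N-1}$ satisfy

$$\|w-z\|\le2D/N+(2N-1)\eta .$$

Moreover, $z=p_\alpha(x,w)$, where the previous inner iterate $x$ satisfies $\|x-z\|\le2\eta$. For any $y\in C$, inequalities (5) and (1) give

$$-f(z,y)\le\big(\alpha\|w-z\|+K\|x-z\|\big)D\le\alpha\,(2D/N+2N\eta)\,D\le3\alpha D^2/N .$$

b) Let $y=y_\alpha(x)$. For any $z\in C$, inequalities (5) and (1) give

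$$f(y,z)\ge\alpha\langle x-y,z-y\rangle-K\|x-y\|\|z-y\|.$$

Strong monotonicity and the optimality of $x^*$ give $\langle\xi,x^*-y\rangle\le-\mu\|y-x^*\|^2$ for all $\xi\in G(y)$. Take $z=y+t(x^*-y)$, divide by $t$ and let $t\downarrow0$. We obtain

$$\tfrac\alpha2\big(\|x-y\|^2+\|y-x^*\|^2-\|x-x^*\|^2\big)\le K\|x-y\|\|y-x^*\|-\mu\|y-x^*\|^2 .$$

Since $K^2\le\alpha\mu$, the first term on the right is at most $\frac\alpha2\|x-y\|^2+\frac\mu2\|y-x^*\|^2$, and the claim follows. □

## 5 Counterexamples

Outside (M1) and (M2), monotonicity conditions do not give any bound on the number of subproblems in terms of $K$.

**Example 5.1** Let $C=[-1,1]^n$ and $\lambda=1/(8n)$. Given a convex piecewise affine function $g$, set

$$f(x,y)=[g(x+\lambda(y-x))-g(x)]/\lambda .$$

This bifunction satisfies (P1) with $K=0$. It is monotone, since $f(x,y)\le g(y)-g(x)$. With $d=y-x$, convexity gives

$$f^\circ_x((x,y);-d)\le[(1-\lambda)\,g'(x+\lambda d;-d)+g'(x;d)]/\lambda\le f(x,y).$$

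So $f$ is generalized c-monotone in the sense of [11], and (3) holds with $\mu=0$.

Consider a deterministic method that chooses $x^1,x^2,\ldots\in C$ and is told the whole function $f(x^k,\cdot)$ on $C$ at step $k$. Following [12], let $i_k$ be an unused index that maximizes $|x^k_i|$, and choose $\sigma_k=\pm1$ with $\sigma_kx^k_{i_k}\ge0$. Set

$$g(x)=\max_{k\le n}\{\sigma_kx_{i_k}-k/(2n)\}.$$

Within distance $2\lambda$ of $x^k$ in the maximum norm, the $k$-th term dominates all the later ones. Hence $f(x^k,\cdot)$ does not depend on the later choices, and the construction is consistent. Since $g(x^k)\ge-1/2$ and $\min_Cg\le-1$, we have $\varphi_0(x^k)\ge1/2$ for all $k\le n$. By contrast, one convex minimization solves any problem covered by Corollary 3.1.

For games, unlike the case (M1), the set $\Sigma$ in (P2) cannot be an arbitrary closed set of measure zero.

**Example 5.2** Let $C=[0,1]^2$ and $\theta_1(x)=\theta_2(x)=P(x_1+x_2)$, where $P'$ is the Cantor function, extended by constants. The game is monotone because $P$ is convex. Its bifunction is locally affine outside a closed set of measure zero. Nevertheless $\kappa(f)=+\infty$, since $P'$ is not Lipschitz.

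Finally, the bound on the mixed derivatives cannot be dropped from Theorem 4.1, even when there are no kinks.

**Example 5.3** Let $C=[-1,1]^2$ and $f(x,y)=\Phi(y_1,x_2)-\Phi(x_1,y_2)$, where

$$\Phi(s,t)=s^2-t^2-\tfrac12\,st\log(s^2+t^2),\qquad\Phi(0,0)=0.$$

The pure second derivatives of the last term are at most $3/2$ in absolute value. Hence $f$ is continuously differentiable, strongly concave in $x$ and strongly convex in $y$. It is smooth outside two planes, and the origin is the only solution.

Let $r=\|x\|\to0$, $\ell=\log(1/r)$ and $y=y_\alpha(x)$, so that $y\to0$. The optimality condition for $y_1$ reads

$$(2+\alpha)y_1=-x_2\log(1/r_1)+O(r),\qquad r_1=\|(y_1,x_2)\|.$$

Since $|x_2|\le r_1\le1$, we have $|x_2|\log(1/r_1)\le|x_2|\ell+r$. This gives $r_1=O(r\ell)$, and so $\log(1/r_1)\ge\ell-O(\log\ell)$. The same argument applies to $y_2$. Therefore

$$(2+\alpha)(y-x)=\ell\,(-x_2,x_1)+O(r\log\ell).$$

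The angle between $x$ and $y-x$ tends to $\pi/2$, so $\min_t\|x+t(y-x)\|=(1-o(1))\|x\|$. If Algorithm 1 starts at $x^0\ne0$ close enough to the origin, its iterates stay close because $\varphi_\alpha$ decreases. Thus it never stops and does not converge linearly.

## 6 Conclusions

For concave-convex bifunctions and monotone games with piecewise smooth data, the Lipschitz-type condition is a consequence of the other assumptions. Kinks can make each convex subproblem harder, but they do not enter the bounds on the number of subproblems. Example 5.1 shows that this does not extend to all monotone or generalized c-monotone bifunctions.

Some questions remain open. We do not know whether the logarithmic factor in Theorem 4.3 a) is necessary when only best responses are available. All the bounds assume exact subproblems, and inexact versions would be useful in practice. It would also be interesting to see whether the regularity proved here helps with the nonsmooth D-gap functions proposed in [11], since their evaluation involves exactly the differences $f(\cdot,y)-f(\cdot,y')$ that (4) controls.
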